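\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Sample Complexity of Unfolded ISTA:\\ Bounds Below the Parameter Count and Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolding $L$ steps of the iterative soft-thresholding algorithm (ISTA) gives a network that reconstructs signals in $\R^N$ from $n$ linear measurements and whose orthogonal dictionary can be learned. Behboodi, Rauhut and Schnoor bounded its generalization error on $m$ samples by a multiple of $\sqrt{N^2\log(L)/m}$. Under the same assumptions, we prove the bound $\sqrt{D/m}$, up to logarithms in $N$ and $L$, where
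\[
D=N+n\min\{N,\;L(n+L)\}.
\]
At moderate depth, the signal dimension thus enters only additively, and fewer samples are needed than the effective measurement matrix has entries. We also show that $D$ is the right quantity. If $n\le N/2$ and both $n$ and $L$ grow like powers of $N$, the worst-case generalization error is $\min\{1,\sqrt{D/m}\}$ up to a factor $N^{o(1)}$. The upper bound rests on running ISTA with a random subset of the atoms. The hardest lower bound makes ISTA decode a Reed--Muller code.
\end{abstract}

\section{Introduction}

An iterative reconstruction method becomes a neural network once the number of iterations is fixed and some of its ingredients are made trainable. For ISTA \cite{DDD}, a natural ingredient to train is the basis in which the signals are expected to be sparse. One then wants to know how many training signals ensure that the reconstruction error on new signals is close to the error seen in training.

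Behboodi, Rauhut and Schnoor \cite{BRS} showed that about $(N^2+nN)\log L$ signals suffice. The two summands count the entries of the dictionary $\Phi$ and of its product $A\Phi$ with the measurement matrix. We show that the true count is different. Up to lower-order factors, it is
\[
N+\min\{nN,\;n^2L+nL^2\}.
\]
For instance, with $n=\sqrt N$ and a fixed number of layers, about $N$ samples suffice, whereas $\Phi$ has $N^2$ entries and $A\Phi$ has $N^{3/2}$.

The reason is that, after scaling by the stepsize, the squared norms of the columns of $A\Phi$, which we call atoms, sum to at most $n$. Most atoms are therefore short, and a short atom needs many iterations to affect the residual. We prove that about $nL$ randomly chosen atoms reproduce the residuals well enough to recover the coefficients of \emph{all} atoms. Storing them costs $n^2L$ numbers. Given the residuals, the loss can be described with a further $N+nL^2$ numbers. Three separate constructions show that each of these three terms is needed.

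Section~\ref{sec:model} introduces the network and reviews the known bounds for it. Section~\ref{sec:tools} collects tools and discusses related work on feed-forward networks. Section~\ref{sec:upper} states our results and proves the upper bound. The lower bounds are proved in Section~\ref{sec:lower}.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $O(N)$ for the orthogonal group, $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. For a function on $m$ sample points, $\|f\|_m^2$ is the average of $f^2$ over these points. The covering number $\cN(\cF,\|\cdot\|,\varepsilon)$ allows centers outside $\cF$. The letters $c,C,C_0$ denote positive absolute constants; $c$ and $C$ may change from line to line.

\section{Unfolded Networks for Inverse Problems}\label{sec:model}

\subsection{Iterative Soft-Thresholding with a Learned Dictionary}

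Let $A\in\R^{n\times N}$ with $n\le N$, and fix a stepsize $\tau>0$ with $\tau\|A\|^2\le1$. The shrinkage $S_\theta(t)=\operatorname{sign}(t)(|t|-\theta)_+$ acts entrywise on vectors. For $\Phi\in O(N)$ and $\lambda\ge0$, let $f^L_\Phi(y)=z^L$, where
\[
z^0=0,\qquad z^{l+1}=S_{\tau\lambda}\big(z^l+\tau(A\Phi)^\top(y-A\Phi z^l)\big).
\]
Let $\sigma$ be the projection onto the Euclidean ball of radius $B$. The hypothesis classes of \cite{BRS} are
\[
\cH_1^L=\{\sigma\circ\Phi f_\Phi^L:\Phi\in O(N)\}\ \subset\
\cH_2^L=\{\sigma\circ\Psi f_\Phi^L:\Phi,\Psi\in O(N)\}.
\]
The training pairs $(x_i,y_i)$, $i\in[m]$, are independent copies of a pair $(x,y)$ satisfying
\begin{equation}\label{eq:data}
\|x\|\le B,\qquad \sqrt\tau\,\|y\|\le B\qquad\text{almost surely}.
\end{equation}
This covers the case $y=Ax$, $\|x\|\le B$ treated in \cite{BRS}, and it also allows noise. The true and empirical risks are
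\[
\cL(h)=\E\|h(y)-x\|,\qquad \hat\cL(h)=\frac1m\sum_{i=1}^m\|h(y_i)-x_i\|.
\]
The unsquared norm is the loss used in the proof of the main theorem of \cite{BRS}.

\subsection{Known Bounds for Unfolded Networks}

Training unfolded ISTA goes back to Gregor and LeCun \cite{GL}. The main theorem of \cite{BRS} says that, with probability at least $1-\delta$, every $h\in\cH_1^L$ satisfies
\begin{equation}\label{eq:BRS}
\cL(h)-\hat\cL(h)\le CB\sqrt{\frac{(N^2+nN)\log(2L)+\log(4/\delta)}{m}}.
\end{equation}
The recent survey \cite{CMR} presents this result for the class. It was extended in \cite{SBR} to general weight sharing and to learned stepsizes and thresholds, and analogues for unfolded ADMM appear in \cite{KP}. All these bounds grow with the number of trained parameters. Shultzman et al.\ \cite{SARE} give norm-based bounds for a different class, in which the $\ell_1$-norms of the rows of the weight matrices are constrained and enter through their product over the layers. We know of no published lower bound for $\cH_1^L$.

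\section{Complexity of Classes of Neural Networks}\label{sec:tools}

\subsection{Rademacher Complexity and Matrix Concentration}

Let $\cF$ be a class of functions with values in $[0,2]$ that is separable in the uniform norm. Its empirical Rademacher complexity is $\mathcal R_S(\cF)=\E_\epsilon\sup_{f\in\cF}\frac1m\sum_i\epsilon_if(x_i,y_i)$, with independent uniform signs $\epsilon_i$. Symmetrization bounds the expectation of each one-sided uniform deviation by $2\E\mathcal R_S(\cF)$. McDiarmid's inequality then gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:sym}
\sup_{f\in\cF}\Big|\E f-\frac1m\sum_if(x_i,y_i)\Big|\le2\E\mathcal R_S(\cF)+\sqrt{\frac{2\log(2/\delta)}m};
\end{equation}
see \cite[Chapter 26]{SB}. Dudley's inequality \cite[Chapter 8]{V} states that
\begin{equation}\label{eq:dudley}
\mathcal R_S(\cF)\le\frac C{\sqrt m}\int_0^1\sqrt{\log\cN(\cF,\|\cdot\|_m,\varepsilon)}\,d\varepsilon .
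\end{equation}

We also use the matrix Chernoff inequality \cite[Theorem 1.1]{T}. Let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le R$ and $\|\sum_j\E X_j\|\le\mu$. Then
\begin{equation}\label{eq:chernoff}
\Prob\Big(\Big\|\sum_jX_j\Big\|\ge s\mu\Big)\le k\exp\big(-(s\log s-s+1)\mu/R\big),\qquad s>1.
\end{equation}
(One reduces to $\|\sum_j\E X_j\|=\mu$ by adding deterministic summands.) In particular, if $v_1,\dots,v_P$ are independent unit vectors in $\R^k$, $k\le N$, with $\E v_av_a^\top=I/k$, then with probability at least $1-N^{-8}$,
\begin{equation}\label{eq:frame}
\|(v_1|\cdots|v_P)\|^2\le8(P/k+\log N).
\end{equation}

\subsection{Compression Bounds for Feed-Forward Networks}

For feed-forward networks, bounds below the parameter count are often obtained by random compression, as in \cite{BFT,DG19}. Two such works are close to our upper bound.

Daniely and Granot \cite{DG24} encode each neuron of a two-layer network at many accuracies, sending the finer descriptions with smaller probability. Lemma~\ref{lem:readout} adapts their idea to the Euclidean norm of a layer.

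Shamir \cite{S} samples neurons layer by layer, using squared column norms as in approximate matrix multiplication \cite{DKM}, and controls the sample by matrix Chernoff bounds. He obtains a width-independent sample complexity of order $\varepsilon^{-4}$ at accuracy $\varepsilon$. We use the same sampling principle, but a single sample serves all layers. The iterates then depend on the sample that generates them, and Proposition~\ref{prop:sample} handles this dependence. This is what gives the optimal power of $L$. Combined with Lemma~\ref{lem:readout}, it gives the rate $m^{-1/2}$.

\section{Generalization of Thresholding Networks}\label{sec:upper}

Throughout, $D=N+n\min\{N,L(n+L)\}$. We first state the upper bound in a simple form. A version that takes the singular values of $A$ into account is given in Section~\ref{sec:main}.

\begin{theorem}\label{thm:upper}
Assume $\tau\|A\|^2\le1$ and \eqref{eq:data}. With probability at least $1-\delta$, simultaneously for all $\lambda\ge0$ and all $h\in\cH_2^L$,
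\[
|\cL(h)-\hat\cL(h)|\le CB\log^3(2NL)\sqrt{\frac Dm}+B\sqrt{\frac{2\log(2/\delta)}m}.
\]
\end{theorem}

Up to logarithms, this improves the sample size in \eqref{eq:BRS} by the factor $N^2/D$, which is of order $N$ when $nL(n+L)\le N$. The branch $nN$ of the minimum is the parameter count of $A\Phi$; the substance of the theorem is the other branch.

For the converse, fix any $A$ with $AA^\top=I$ and let $B=1$. Define the worst-case generalization error
\[
G=\sup\ \E\sup_{h\in\cH_1^L}\big(\cL(h)-\hat\cL(h)\big).
\]
The outer supremum is over $\tau\in(0,1]$, $\lambda>0$ and all distributions of $x$ on the unit ball, with $y=Ax$.

\begin{theorem}\label{thm:lower}
Let $2\le n\le N/2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] If $L\ge n\ge C\log N$, then $G\ge c(\log N)^{-4}\min\{1,\sqrt{D/m}\}$.
\item[(b)] If $\gamma\in(0,1]$ and $\min\{n,L\}\ge(\log N)^{C/\gamma}$, then $G\ge n^{-\gamma}(\log N)^{-C/\gamma}\min\{1,\sqrt{D/m}\}$.
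\end{enumerate}
\end{theorem}

The rest of this section proves Theorem~\ref{thm:upper}.

\subsection{Boundedness of the Iterates}

Put $\nu=\tau\|A\|_F^2\le n$, $W=\sqrt\tau A\Phi$ and $\theta=\tau\lambda/B$, and replace $(x,y)$ by $(x/B,\sqrt\tau y/B)$. Then $B=1$, $\|x\|,\|y\|\le1$, and the iteration reads
\begin{equation}\label{eq:ista}
r^l=y-Wz^l,\qquad z^{l+1}=S_\theta(z^l+W^\top r^l).
\end{equation}
Every $\theta\ge1$ gives $z^L=0$. It therefore suffices to study the class $\cF$ of functions
\[
(x,y)\mapsto\|\sigma(z^L)-\Psi^\top x\|\in[0,2],\qquad
\|W\|\le1,\quad\|W\|_F^2\le\nu,\quad\theta\in[0,1],\quad\Psi\in O(N).
\]
We denote the columns of $W$ and $\Psi$ by $w_j$ and $\psi_j$.

The coordinates in \eqref{eq:ista} interact only through the residuals. For $w\in\R^n$ and any sequence $r=(r^l)$ in $\R^n$, define
\[
\zeta^0(w,r)=0,\qquad\zeta^{l+1}(w,r)=S_\theta\big(\zeta^l(w,r)+\ip w{r^l}\big).
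\]
Since $S_\theta$ is $1$-Lipschitz,
\begin{equation}\label{eq:zeta}
|\zeta^L(w,r)-\zeta^L(\bar w,\bar r)|\le\sum_{l<L}|\ip w{r^l}-\ip{\bar w}{\bar r^l}|.
\end{equation}
For weights $\kappa\in[0,\infty)^N$, the \emph{weighted iteration} is defined recursively by
\[
z^l_{\kappa,j}=\zeta^l(w_j,r_\kappa)\quad(j\in[N]),\qquad r^l_\kappa=y-\sum_j\kappa_jw_jz^l_{\kappa,j}.
\]
Unit weights give \eqref{eq:ista}. An atom of weight zero has no influence on the residuals, but it still receives a coefficient. We write
\[
\|v\|_\kappa^2=\sum_j\kappa_jv_j^2,\qquad\beta(\kappa)=\Big\|\sum_j\kappa_jw_jw_j^\top\Big\|.
\]
The last estimate in the next lemma reflects the self-contractedness of proximal gradient sequences \cite{BD}.

\begin{lemma}\label{lem:bounded}
If $\beta(\kappa)\le3/2$, then $\|r_\kappa^l\|\le\|y\|$ for all $l$. If $\|W\|\le1$ and $\|y\|\le1$, the iterates \eqref{eq:ista} satisfy $\|z^l\|\le l$ and $\|z^l\|\le2\|z^L\|$ for $l\le L$.
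\end{lemma}

\begin{proof}
Let $F(v)=\frac12\|y-\sum_j\kappa_jw_jv_j\|^2+\theta\sum_j\kappa_j|v_j|$, and write $z=z^l_\kappa$, $z^+=z_\kappa^{l+1}$. The vector $z^+$ minimizes the separable function
\[
v\mapsto F(v)+\tfrac12\|v-z\|_\kappa^2-\tfrac12\Big\|\sum_j\kappa_jw_j(v_j-z_j)\Big\|^2,
\]
which is $1$-strongly convex with respect to $\|\cdot\|_\kappa$. Hence, for every $v$,
\[
F(z^+)+\frac{1-\beta(\kappa)}2\|z^+-z\|_\kappa^2+\frac12\|v-z^+\|_\kappa^2\le F(v)+\frac12\|v-z\|_\kappa^2 .
\]
Taking $v=z$ shows that $F$ does not increase along the iteration. Thus $\|r^l_\kappa\|^2\le2F(0)=\|y\|^2$.

For unit weights this gives $\|z^{l+1}\|\le\|z^l\|+1$. Also $\beta(\kappa)\le1$, so taking $v=z^L$ gives $\|z^L-z^{l+1}\|\le\|z^L-z^l\|$ for $l<L$. Therefore $\|z^L-z^l\|\le\|z^L\|$.
\end{proof}

\subsection{Perturbation Results}

The first result is a variant of the perturbation bound in \cite{BRS}. We use it only for rounding.

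\begin{lemma}\label{lem:round}
For $\varepsilon\in(0,1]$ there is a grid $\Gamma\subset[-1,1]$ with $\log|\Gamma|\le C\log(2NL/\varepsilon)$ such that every admissible $(W,\theta)$ can be replaced by an admissible pair with entries in $\Gamma$, changing $z^L$ by at most $\varepsilon$ for all $\|y\|\le1$. Moreover, every subset of $\cF$ that is $\varepsilon$-separated in the uniform norm has at most $e^{H(\varepsilon)}$ elements, where $H(\varepsilon)=CN^2\log(2NL/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/(7L^2)$ and $\Gamma=(\eta/N)\mathbb Z\cap[-1,1]$. Round $(1-\eta)W$ and $\theta$ towards zero to obtain $\bar W$ and $\bar\theta$. Then $\|\bar W\|\le1$, $\|\bar W\|_F\le\|W\|_F$ and $\|W-\bar W\|\le2\eta$. Since $\|I-\bar W^\top\bar W\|\le1$,
\begin{align*}
\|z^{l+1}-\bar z^{l+1}\|&\le\|z^l-\bar z^l\|+\|W^\top W-\bar W^\top\bar W\|\,\|z^l\|+\|W-\bar W\|+\sqrt N|\theta-\bar\theta|\\
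&\le\|z^l-\bar z^l\|+4\eta l+3\eta .
\end{align*}
Summing over $l$ proves the first claim. Rounding $\Psi$ as well changes $\Psi^\top x$ by at most $\eta$. So $|\Gamma|^{2N^2+1}$ functions approximate $\cF$ uniformly within $2\varepsilon$. Applying this with $\varepsilon/5$ proves the second claim.
\end{proof}

The next lemma shows that errors in the residuals accumulate only in the mean square.

\begin{lemma}\label{lem:stable}
Let $\beta(\kappa)\le3/2$. For any sequence $\bar r$, put $\bar z^l_j=\zeta^l(w_j,\bar r)$, and define the defects $e^l=\bar r^l-y+\sum_j\kappa_jw_j\bar z_j^l$. Then, for every $l$,
\[
\|\bar z^l-z_\kappa^l\|_\kappa^2+\frac14\sum_{k<l}\|\bar r^k-r^k_\kappa\|^2\le4\sum_{k<l}\|e^k\|^2 .
\]
\end{lemma}

\begin{proof}
Let $d^l=\bar z^l-z^l_\kappa$ and $s^l=\bar r^l-r_\kappa^l$, so that $\sum_j\kappa_jw_jd_j^l=e^l-s^l$. Since $|d_j^{l+1}|\le|d^l_j+\ip{w_j}{s^l}|$,
\[
\|d^{l+1}\|_\kappa^2\le\|d^l\|^2_\kappa+2\ip{e^l-s^l}{s^l}+\tfrac32\|s^l\|^2\le\|d^l\|_\kappa^2+4\|e^l\|^2-\tfrac14\|s^l\|^2 .
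\]
Now sum over the layers.
\end{proof}

We apply this to random weights. Given $\rho>0$, let
\[
k_j=\min\big\{N,\max\{1,\lfloor\rho/\|w_j\|^2\rfloor\}\big\},
\]
with $k_j=N$ if $w_j=0$. Independently for each $j$, set $\kappa_j=k_j$ with probability $1/k_j$, and $\kappa_j=0$ otherwise. Then $\E\kappa_j=1$, and for each $j$ either $k_j=1$ or $k_j\|w_j\|^2\le\rho$. The expected number of nonzero weights is
\begin{equation}\label{eq:support}
\sum_j\frac1{k_j}\le1+\frac{2\nu}\rho .
\end{equation}

Lemma~\ref{lem:stable} controls the coefficients of the sampled atoms only. For the other atoms, a direct use of \eqref{eq:zeta} gives a squared relative error of order $\rho L^2$. We obtain $\rho L$ by inserting one atom at a time into the sample.

\begin{proposition}\label{prop:sample}
If $\|W\|\le1$, $\|y\|\le1$ and $\rho\le1/(4L)$, then
\[
\E\Big[\one\{\beta(\kappa)\le5/4\}\,\|\sigma(z_\kappa^L)-\sigma(z^L)\|^2\Big]\le640\rho L .
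\]
\end{proposition}

\begin{proof}
Let $Z=\|z^L\|$ and $\chi(\kappa)=\one\{\beta(\kappa)\le3/2\}$. We first apply Lemma~\ref{lem:stable} to the true residuals $\bar r=r$. The defects are $e^l=\sum_j(\kappa_j-1)w_jz_j^l$. By independence and Lemma~\ref{lem:bounded},
\[
\E\|e^l\|^2=\sum_j(k_j-1)\|w_j\|^2(z^l_j)^2\le\rho\|z^l\|^2\le4\rho Z^2 .
\]
Since also $\E\|z^l\|_\kappa^2=\|z^l\|^2\le4Z^2$, we get for $l\le L$
\begin{equation}\label{eq:weighted}
\E\,\chi(\kappa)\|z^l_\kappa-z^l\|_\kappa^2\le16\rho LZ^2,\qquad
\E\,\chi(\kappa)\|z_\kappa^l\|^2_\kappa\le32\rho LZ^2+8Z^2\le16Z^2 .
\end{equation}

Now fix $j$, and let $\kappa'$ be $\kappa$ with its $j$-th entry replaced by $k_j$. Suppose that $\beta(\kappa)\le5/4$. We always have $(k_j-\kappa_j)\|w_j\|^2\le\rho\le1/4$, so $\chi(\kappa')=1$. Apply Lemma~\ref{lem:stable} with the weights $\kappa$ and with $\bar r=r_{\kappa'}$. This time the defects are $e^l=(\kappa_j-k_j)w_jz^l_{\kappa',j}$. By \eqref{eq:zeta} and the Cauchy--Schwarz inequality,
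\[
(z^L_{\kappa,j}-z^L_{\kappa',j})^2\le L\|w_j\|^2\sum_{l<L}\|r^l_{\kappa'}-r_\kappa^l\|^2\le16L\rho^2\sum_{l<L}(z^l_{\kappa',j})^2 .
\]
Consequently $\one\{\beta(\kappa)\le5/4\}(z^L_{\kappa,j}-z_j^L)^2\le g_j(\kappa')$, where
\[
g_j(\kappa)=\chi(\kappa)\Big[2(z^L_{\kappa,j}-z^L_j)^2+32L\rho^2\sum_{l<L}(z^l_{\kappa,j})^2\Big].
\]
The weights are independent, so $\E g_j(\kappa')=\E[\kappa_jg_j(\kappa)]$. Summing over $j$ and using \eqref{eq:weighted} yields
\[
\E\Big[\one\{\beta(\kappa)\le5/4\}\|z_\kappa^L-z^L\|^2\Big]\le32\rho LZ^2+512\rho^2L^2Z^2\le160\rho LZ^2 .
\]

Finally, let $s=\max\{1,\|z\|\}$ and $\bar s=\max\{1,\|\bar z\|\}$ for any two vectors $z,\bar z$. Then $\sigma(z)-\sigma(\bar z)=(z-\bar z)/s+\sigma(\bar z)(\bar s-s)/s$, which has norm at most $2\|z-\bar z\|/s$. Take $z=z^L$ and $\bar z=z_\kappa^L$.
\end{proof}

\subsection{Covering Number Estimates}

We next cover the losses when the residuals are given. In this subsection $\varepsilon\in(0,1]$ and $\Lambda=\log(2mNL/\varepsilon)$.

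\begin{lemma}\label{lem:readout}
Fix $\theta$, and fix vectors $x_i$ and $r_i^l$ $(i\in[m]$, $l<L)$ of norm at most one. Put $z_i(W)=(\zeta^L(w_j,r_i))_{j\in[N]}$. The set
\[
\mathcal M=\Big\{\big(\|\sigma(z_i(W))-\Psi^\top x_i\|\big)_{i\in[m]}:\ \|W\|_F^2\le\nu,\ \Psi\in O(N)\Big\}
\]
satisfies $\log\cN(\mathcal M,\|\cdot\|_\infty,4\varepsilon)\le C(N+\nu L^2)\Lambda^4/\varepsilon^2$. If $W$ is fixed as well, the term $\nu L^2$ can be omitted.
\end{lemma}

\begin{proof}
Fix $\alpha\in[0,1]^m$ and $\omega\in\{0,1\}$, and put
\[
u_j(i)=\alpha_i\zeta^L(w_j,r_i)-\omega\ip{\psi_j}{x_i},\qquad U(i)^2=\sum_ju_j(i)^2,\qquad b_j=1+L^2\|w_j\|^2 .
\]
We describe $U$ to accuracy $2\varepsilon$ by a short word. The alphabet consists of the vectors $\pm x_i$ and $\pm r_i^l$, the indices $j\in[N]$, a few separators, and the integers $0,\dots,K$, where $K=\lceil\log_2(4\sqrt N/\varepsilon)\rceil$. It has at most $e^{C\Lambda}$ letters.

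\emph{Step 1: one coordinate.} We use the perceptron argument; compare \cite{Z}. Let a vector $w$, a number $t>0$ and finitely many vectors $a$ in the unit ball be given. Start from $\hat w=0$. As long as some $a$ has $|\ip{w-\hat w}a|>t$, add $t\operatorname{sign}(\ip{w-\hat w}a)\,a$ to $\hat w$. Each step lowers $\|w-\hat w\|^2$ by at least $t^2$, so there are at most $\|w\|^2/t^2$ steps.

Apply this to $w_j$ and the vectors $r_i^l$ with $t=2^{-k}/(2L)$, and to $\psi_j$ and the vectors $x_i$ with $t=2^{-k}/2$. By \eqref{eq:zeta}, at most $4^{k+1}b_j$ letters determine a vector $\hat u$ with $\|\hat u-u_j\|_\infty\le2^{-k}$. Then $u_{jk}=S_{2^{-k}}(\hat u)$ satisfies, entrywise,
\[
|u_{jk}|\le|u_j|,\qquad|u_{jk}-u_j|\le2\cdot2^{-k}.
\]

\emph{Step 2: the sum of squares.} Let $\Delta_{j0}=u_{j0}^2$ and $\Delta_{jk}=u_{jk}^2-u_{j,k-1}^2$ for $k\ge1$. Then $|\Delta_{jk}|\le12\cdot2^{-k}|u_j|$ for $k\ge1$. Put $T=1152K/\varepsilon^2$ and $p_k=\min\{1,T4^{-k}\}$. With independent Bernoulli variables $\xi_{jk}$ of mean $p_k$, define
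\[
X=\sum_{j=1}^N\sum_{k=0}^K\frac{\xi_{jk}}{p_k}\Delta_{jk}.
\]
Terms with $p_k=1$, including those with $k=0$, have no variance. Hence, at each $i$,
\[
|\E X-U^2|\le4\cdot2^{-K}\sum_j|u_j|\le\varepsilon U,\qquad
\operatorname{Var}X\le\frac{144K}TU^2=\frac{\varepsilon^2U^2}8 .
\]
By Chebyshev's inequality, with probability at least $7/8$ we have $|X-U^2|\le2\varepsilon U$, and then $|\sqrt{X_+}-U|\le2\varepsilon$. Take the entrywise median of $\sqrt{X_+}$ over $O(\log 2m)$ independent copies. By Hoeffding's inequality, with probability at least $3/4$ it is within $2\varepsilon$ of $U$ at all $i$ simultaneously.

A copy of $X$ is specified by listing $k$ and the words for $u_{jk}$ and $u_{j,k-1}$ whenever $\xi_{jk}=1$. The expected total length over all copies is at most
\[
C\log(2m)\sum_{j,k}p_k4^kb_j\le C\log(2m)(K+1)T\sum_jb_j\le C(N+\nu L^2)\Lambda^3/\varepsilon^2 .
\]
By Markov's inequality, some accurate word has at most twice this length. Counting words, the possible vectors $U$ have a $2\varepsilon$-cover of logarithmic size at most $C(N+\nu L^2)\Lambda^4/\varepsilon^2$. If $W$ is fixed, replace the word for $w_j$ by the letter $j$ and take $b_j=1$.

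\emph{Step 3: clipping.} First use $\alpha_i=1$ and $\omega=0$ to describe numbers $s_i$ with $\big|s_i-\|z_i(W)\|\big|\le2\varepsilon$. The choice $\alpha_i=1/\max\{1,s_i\}$ gives $\|\alpha_iz_i(W)-\sigma(z_i(W))\|\le2\varepsilon$. A second word, for this $\alpha$ and $\omega=1$, therefore determines the loss within $4\varepsilon$. The logarithmic sizes of the two covers add.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $D_\nu=N+\min\{nN,\nu L(n+L)\}$. For every sample,
\[
\log\cN(\cF,\|\cdot\|_m,\varepsilon)\le CD_\nu\,\varepsilon^{-2}\log^4(2NL/\varepsilon).
\]
\end{proposition}

\begin{proof}
We first prove the bound $CD_\nu\Lambda^4/\varepsilon^2$. It suffices to do so at radius $6\varepsilon$. By Lemma~\ref{lem:round}, at the price of an error $\varepsilon$ we may assume that $W$ and $\theta$ have entries in $\Gamma$. Listing these entries and using the last assertion of Lemma~\ref{lem:readout} gives the bound $C(nN+N)\Lambda^4/\varepsilon^2$.

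For the other branch, draw $\kappa$ with $\rho=\varepsilon^2/(2560L\log(4n))$. Each of the following events has probability at least $3/4$:
\begin{enumerate}
\item[(i)] $\beta(\kappa)\le5/4$;
\item[(ii)] at most $4+8\nu/\rho$ weights are nonzero;
\item[(iii)] $\one\{\beta(\kappa)\le5/4\}\frac1m\sum_i\|\sigma(z^L_\kappa(y_i))-\sigma(z^L(y_i))\|^2\le\varepsilon^2$.
\end{enumerate}
For (i), the summands $\kappa_jw_jw_j^\top$ with $k_j\ge2$ have norm at most $\rho$. The others are deterministic and can be split into pieces of norm at most $\rho$. So \eqref{eq:chernoff} with $\mu=1$ bounds the failure probability by $ne^{-1/(40\rho)}\le1/4$. For (ii) and (iii), apply Markov's inequality to \eqref{eq:support} and Proposition~\ref{prop:sample}.

Choose $\kappa$ with all three properties. The residuals $r_\kappa(y_i)$ are determined by $\theta$ and the pairs $(\kappa_j,w_j)\in[N]\times\Gamma^n$ with $\kappa_j\ne0$. The logarithm of the number of such lists is at most
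\[
C(1+\nu/\rho)\,n\Lambda\le C(N+n\nu L)\Lambda^2/\varepsilon^2 .
\]
By Lemma~\ref{lem:bounded}, these residuals have norm at most one. For each list that occurs, apply Lemma~\ref{lem:readout} with $r_i=r_\kappa(y_i)$, so that $z_i(W)=z_\kappa^L(y_i)$. By (iii), the union of the resulting covers is a $6\varepsilon$-cover of $\cF$. Its logarithmic size is at most $C(N+n\nu L+\nu L^2)\Lambda^4/\varepsilon^2$.

It remains to remove $m$ from the logarithm. Let $f_1,\dots,f_M$ be a maximal $\varepsilon$-separated subset of $\cF$ for $\|\cdot\|_m$. It is an $\varepsilon$-cover, and $M\le e^{H(\varepsilon)}$ by Lemma~\ref{lem:round}. Draw $m'=\lceil64H(\varepsilon)/\varepsilon^4\rceil$ points independently from the sample. For each pair $a\ne b$, Hoeffding's inequality gives
\[
\Prob\big(\|f_a-f_b\|_{m'}^2\le\varepsilon^2/2\big)\le e^{-m'\varepsilon^4/32}\le M^{-2}.
\]
So some subsample keeps all pairs $\varepsilon/\sqrt2$-separated, and $M\le\cN(\cF,\|\cdot\|_{m'},\varepsilon/3)$. Apply the first part to this subsample, noting that $\log m'\le C\log(2NL/\varepsilon)$.
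\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Theorem~\ref{thm:upper} holds with $D$ replaced by
\[
D_\nu=N+\min\{nN,\ \tau\|A\|_F^2\,L(n+L)\}\le D .
\]
Moreover, $\E\sup_{h\in\cH_2^L}(\cL(h)-\hat\cL(h))\le CB\log^3(2NL)\sqrt{D_\nu/m}$.
\end{theorem}

\begin{proof}
In \eqref{eq:dudley}, use Lemma~\ref{lem:round} for $\varepsilon<1/N$ and Proposition~\ref{prop:cover} otherwise. This gives
\begin{align*}
\sqrt m\,\mathcal R_S(\cF)&\le C\int_0^{1/N}N\sqrt{\log(2NL/\varepsilon)}\,d\varepsilon+C\sqrt{D_\nu}\log^2(2NL)\int_{1/N}^1\frac{d\varepsilon}\varepsilon\\
&\le C\sqrt{D_\nu}\log^3(2NL).
\end{align*}
Apply symmetrization and \eqref{eq:sym}, and undo the scaling by $B$.
\end{proof}

\begin{remark}\label{rem:one}
By the scalar contraction lemma, the same bounds hold for the squared loss with an extra factor $4B$. For $L=1$ the only residual is $r^0=y$, so no atoms need to be stored, and the proof gives Theorem~\ref{thm:upper} with $N$ in place of $D$. Some lower bound on $L$ in Theorem~\ref{thm:lower} is therefore necessary.
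\end{remark}

\section{Lower Bounds for Thresholding Networks}\label{sec:lower}

In this section $B=1$ and $C_0\log N\le n\le N/2$, where $C_0$ is sufficiently large. In particular, $N$ is large. Applying one orthogonal matrix to $x$ and to $\Phi$, we may assume $A=(I\,|\,0)$.

\subsection{Shattering}

We say that $\cH_1^L$ \emph{shatters} $x_1,\dots,x_M$ \emph{with gap} $g$ if there are levels $a_i$ with the following property. For every $\epsilon\in\{\pm1\}^M$, some $h\in\cH_1^L$ has loss $\|h(Ax_i)-x_i\|$ at least $a_i+g$ where $\epsilon_i=1$, and at most $a_i$ where $\epsilon_i=-1$. The following consequence is standard.

\begin{lemma}\label{lem:shatter}
If, for some $\tau\le1$ and $\lambda>0$, the class $\cH_1^L$ shatters $M\ge2$ signals with gap $g$, then $G\ge\frac g8\min\{1,\sqrt{M/m}\}$.
\end{lemma}

\begin{proof}
Use the uniform distribution on these signals, and let $\hat p_i$ be the empirical frequencies. Choose $\epsilon_i=1$ exactly when $\hat p_i<1/M$. Then
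\[
\cL(h)-\hat\cL(h)\ge\sum_i(1/M-\hat p_i)a_i+g\sum_i(1/M-\hat p_i)_+ .
\]
The right side has mean $gM\,\E|X|/(2m)$, where $X$ is a centered binomial variable with variance $v\ge m/(2M)$ and $\E X^4\le v+3v^2$. H\"older's inequality gives $\E|X|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$.
\end{proof}

The next lemma lets us design atoms without regard to orthogonality. Consider \eqref{eq:ista} for a matrix with any number of columns. Call a further vector $w$ \emph{idle} if $|\ip w{r^l}|\le\theta$ for all $l<L$. By induction on $l$, appended idle columns keep the coefficient zero and do not change the other coefficients.

\begin{lemma}\label{lem:complete}
Let $y_1,\dots,y_M\in\R^n$ have norm at most $\varrho\le1$, and let $\theta\ge5\varrho\sqrt{\log(N)/N}$. Suppose that for at least half of all $\epsilon\in\{\pm1\}^M$ there is a matrix $W_0$ with at most $N/2$ columns and $\|W_0\|\le1$ whose iterates on the inputs $y_i$ satisfy:
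\begin{enumerate}
\item[(i)] the residuals $r_i^l$, $l<L$, lie in the convex hull of at most $N^3$ of them;
\item[(ii)] if $\epsilon_i=-1$, then $\|z_i^L\|\le1/10$;
\item[(iii)] if $\epsilon_i=1$, then $\|z_i^L\|\ge1$ and $\|W_0z_i^L\|\le\|z_i^L\|/4$.
\end{enumerate}
Then, for $\tau=1$ and $\lambda=\theta$, the class $\cH_1^L$ shatters $\lfloor M/2\rfloor$ signals with gap $1/10$.
\end{lemma}

\begin{proof}
Complete $W_0$ to the $n\times N$ matrix $W=(W_0\,|\,(I-W_0W_0^\top)^{1/2}U)$, where $U$ is uniformly distributed among the $n\times N'$ matrices with orthonormal rows and $N'\ge N/2\ge n$. Then $WW^\top=I$, so $W=A\Phi$ for some $\Phi\in O(N)$.

A coordinate of a uniform unit vector in $\R^{N'}$ exceeds $t$ in absolute value with probability at most $2e^{-N't^2/2}$. The residuals have norm at most $\varrho$ by Lemma~\ref{lem:bounded}. So a given new column $w$ and a given residual $r$ have $|\ip wr|>\theta$ with probability at most $2N^{-6}$. By (i) and a union bound, we can choose $U$ so that all new columns are idle.

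For $x_i=A^\top y_i$, the loss equals $\|\sigma(z_i^L)-W^\top y_i\|$. In case (ii) it is at most $\|y_i\|+1/10$. In case (iii) it is at least $\sqrt{1/2+\|y_i\|^2}\ge\|y_i\|+1/5$. Finally, by the Sauer--Shelah lemma \cite[Chapter 6]{SB}, a family of at least $2^{M-1}$ sign vectors takes all patterns on some $\lfloor M/2\rfloor$ coordinates.
\end{proof}

We will also write parity as a combination of rectifiers. With $\mu_0=1$, $\mu_1=-3$ and $\mu_j=4(-1)^j$ for $j\ge2$, a comparison of second differences shows that
\begin{equation}\label{eq:parity}
(-1)^s=\sum_{j=0}^k\mu_j(s+1-j)_+,\qquad s=0,\dots,k .
\end{equation}

\subsection{The Term $N$}

\begin{proposition}\label{prop:N}
For every $L\ge1$ and suitable $\tau,\lambda$, the class $\cH_1^L$ shatters at least $N/8$ signals with gap $c(\log N)^{-4}$.
\end{proposition}

\begin{proof}
Choose $K=2^k\in(N/4,N/2]$, and index the first $K$ coordinates of $\R^N$ by $\xi\in\{0,1\}^k$. For $b\in\{0,1\}^k$ let $h_b=K^{-1/2}((-1)^{\ip\xi b})_\xi$, extended by zeros, and let $|b|$ be the number of ones in $b$.

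The first $n$ rows of $\Phi_\epsilon$ are the $h_b$ with $|b|\le1$ and $n-k-1$ of the last $N-K$ standard basis vectors. The other rows are the vectors $\epsilon_bh_b$ with $|b|\ge2$ and the remaining ones of those basis vectors. Thus $W=A\Phi_\epsilon$ does not depend on the signs $\epsilon_b$, and its row space contains all affine functions of $\xi$.

Fix $b$ with $|b|\ge2$. By \eqref{eq:parity}, there is $j\le k$ such that $p_b=((\ip\xi b+1-j)_+)_\xi$ satisfies $|\ip{h_b}{p_b}|\ge\sqrt K/(4(k+1))$. Put
\[
\omega=\frac1{4(k+1)\sqrt K},\quad v_b=\omega\big(\ip\xi b+1-j+k\big)_\xi,\quad\lambda=k\omega,\quad t=\frac1{8(k+1)^2},\quad\tau=\frac tL .
\]
Then $\|v_b\|\le1/2$, $S_\lambda(v_b)=\omega p_b$ and $|\ip{h_b}{S_\lambda(v_b)}|\ge t/2$. Let $x_b=\Phi_+(v_b+h_b/2)$, where $\Phi_+$ has all signs positive. We have $\Phi_\epsilon^\top x_b=v_b+\epsilon_bh_b/2$ and $W^\top Ax_b=v_b$. The iterates therefore satisfy
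\[
z^{l+1}=S_{\tau\lambda}\big((I-\tau W^\top W)z^l+\tau v_b\big).
\]

The vectors $\bar z^l=l\tau S_\lambda(v_b)$ satisfy $\bar z^{l+1}=S_{\tau\lambda}(\bar z^l+\tau v_b)$. Hence $\|z^{l+1}-\bar z^{l+1}\|\le\|z^l-\bar z^l\|+l\tau^2/2$, and so $\|z^L-\bar z^L\|\le t^2/4$. It follows that $\|z^L\|\le1$ and $|\ip{h_b}{z^L}|\ge t^2/4$.

The loss at $x_b$ is $\|z^L-v_b-\epsilon_bh_b/2\|$, which depends on $\epsilon$ only through $\epsilon_b$. Since $v_b\perp h_b$, its two possible squares differ by at least $t^2/2$. The two losses are at most $2$, so they differ by at least $t^2/8$. There are $K-k-1\ge N/8$ choices of $b$.
\end{proof}

\subsection{The Term $nL^2$}

In the remaining constructions, an atom consists of an address $u_a$ and a stored word $v_a$. An input names an address and asks for one bit of the corresponding word.

\begin{proposition}\label{prop:deep}
If $L\ge n$, then for $\tau=1$ and suitable $\lambda$, the class $\cH_1^L$ shatters at least $cn\min\{N,L^2\}/\log N$ signals with gap $1/10$.
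\end{proposition}

\begin{proof}
Set
\[
k=\Big\lfloor\frac{\min\{n,N/\log N\}}{1600}\Big\rfloor,\quad
\alpha=\max\Big\{\frac{4\sqrt k}L,10\sqrt{\frac{\log N}N}\Big\},\quad
P=\Big\lfloor\min\Big\{\frac N2,\frac k{16\alpha^2}\Big\}\Big\rfloor,
\]
and $\theta=\alpha/2$. Then $k\ge100\log N$, $\alpha\le1/(4\sqrt k)$ and $P\ge c\min\{N,L^2\}$.

By Hoeffding's inequality and \eqref{eq:frame}, we can fix $u_1,\dots,u_P\in\{\pm k^{-1/2}\}^k$ that satisfy \eqref{eq:frame} and have $|\ip{u_a}{u_{a'}}|\le1/4$ for $a\ne a'$. At least half of all choices of $v_1,\dots,v_P\in\{\pm k^{-1/2}\}^k$ also satisfy \eqref{eq:frame}. For such a choice, define in $\R^{2k}\subset\R^n$
\[
w_a=\frac\alpha{\sqrt2}(u_a,v_a),\qquad y_{a,b}=\frac1{\sqrt2}(u_a,e_b),\qquad a\in[P],\ b\in[k],
\]
where $e_b$ is a standard basis vector. The matrix $W_0=(w_1|\cdots|w_P)$ has $\|W_0\|^2\le8\alpha^2(P/k+\log N)\le1$.

Run ISTA on $y_{a,b}$ with the single atom $w_a$. We have $\ip{w_a}{y_{a,b}}=\theta(1+v_a(b))$. If $v_a(b)<0$, then $z^l=0$ for all $l$. Otherwise
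\[
z^l=\frac{1-(1-\alpha^2)^l}{2\alpha\sqrt k},\qquad z^L\ge\frac{\min\{1,\alpha^2L\}}{4\alpha\sqrt k}\ge1 .
\]
In both cases every other atom is idle, because
\[
|\ip{w_{a'}}{y_{a,b}-z^lw_a}|\le\theta\Big(\frac14+\frac1{\sqrt k}\Big)+\frac\alpha{2\sqrt k}\le\theta .
\]
The residuals of each input lie on a segment, and $\|w_a\|=\alpha\le1/4$. So Lemma~\ref{lem:complete} applies with $\varrho=1$ and $M=Pk$.
\end{proof}

\subsection{The Term $n^2L$}

When $L$ is much smaller than $n$, one coordinate of a stored word is too small to be read directly. We therefore store a codeword in which each bit can be recovered from many disjoint small sets of coordinates. The code and its decoding along lines are classical \cite{Y}. Bri\"et, Dvir and Gopi \cite{BDG} found a related link between locally decodable codes and large deviations of empirical averages.

\begin{proposition}\label{prop:code}
Let $q\ge C_0\log N$ be a power of two with $q^{61}\le L\le n$. Let $k=q^d$ be the largest power of $q$ not exceeding $n/q^{18}$. For $\tau=1$ and suitable $\lambda$, the class $\cH_1^L$ shatters at least
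\[
\frac{c\,n\min\{N,nL\}}{q^{80}(2d)^d}
\]
signals with gap $1/10$.
\end{proposition}

\begin{proof}
Put
\[
\eta=q^{-3},\qquad\alpha=\sqrt{q^{39}/L},\qquad\vartheta=q/\sqrt k,\qquad\theta=\alpha\eta^3\vartheta .
\]
Since $k>n/q^{19}$, we have $q^{10}/\sqrt k\le\alpha\le q^{-11}$. For $s=0,\dots,3$, define scales and thresholds by
\[
(g_0,g_1,g_2,g_3)=(q\alpha,\ \eta^2,\ \eta,\ \alpha\eta^3),\qquad\vartheta_s=\frac\theta{\alpha\eta^sg_s}.
\]
Then $\vartheta_1=\vartheta_2=\vartheta$ and $\vartheta_0\le\vartheta_3=q^{10}/(\alpha\sqrt k)\le1$.

\emph{Step 1: the code.} Let $\pi$ be a uniformly random polynomial on $\F_q^d$ of total degree at most $q-2$. Put $\phi(\xi)=(-1)^{\operatorname{Tr}\pi(\xi)}$, where $\operatorname{Tr}:\F_q\to\F_2$ is the trace. We call the unit vector $v=\phi/\sqrt k\in\R^k$ a codeword. Since $\sum_{t\in\F_q}t^i=0$ for $0\le i\le q-2$, the values of $\pi$ on any line sum to zero. Hence, for every $b$ and every line $Q$ through the origin,
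\begin{equation}\label{eq:line}
\phi(b)=\prod_{\xi\in Q\setminus\{0\}}\phi(\xi+b).
\end{equation}

Arbitrary values at $q-1$ distinct points can be interpolated using products of $q-2$ affine functions. So the entries of $\phi$ are $(q-1)$-wise independent uniform signs. In particular, $\E vv^\top=I/k$. Moreover, the moment of order $q-2$ of $\ip\phi a$ is the same as for independent signs, hence at most $(\sqrt q\|a\|)^{q-2}$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Prob\big(|\ip va|>\vartheta\|a\|\big)\le q^{-(q-2)/2}\le N^{-5}\qquad\text{for each }a\in\R^k .
\end{equation}

Finally, take $E\subset\F_q$ with $|E|=\lfloor(q-2)/d\rfloor+1$, and let $\mathcal I=E^d$. Polynomials of degree less than $|E|$ in each variable have total degree at most $q-2$ and interpolate arbitrary values on $\mathcal I$. So $(\phi(b))_{b\in\mathcal I}$ is a uniform sign vector, and $|\mathcal I|\ge k/(2d)^d$.

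\emph{Step 2: a feed-forward decoder.} Identify the additive group of $\F_q^d$ with $\F_2^{\log_2k}$. Let $\chi_b(\xi)=(-1)^{b\cdot\xi}$, and let $H$ be the symmetric orthogonal matrix with columns $\chi_b/\sqrt k$. With $\odot$ the entrywise product, we have $H(\chi_b\odot Hv)=v(\cdot+b)$.

We construct a network
\[
t_s=S_{\vartheta_s}(\beta_s+M_st_{s-1}),\qquad s=0,\dots,3,\qquad M_0=0,
\]
in which only $M_1$ depends on $v$ and only the biases $\beta_s$ depend on $b$. Its values are computed under the assumption $\|Hv\|_\infty\le\vartheta$.

\begin{itemize}
\item Layer $0$ has one unit, with $\beta_0=1+\vartheta_0$. Thus $t_0=1$.

\item Layer $1$ has $2k$ units, $t_1^\pm=S_\vartheta\big(\vartheta(\one\pm\chi_b)+t_0Hv\big)$. Hence $t_1^\pm=\frac12(\one\pm\chi_b)\odot(Hv+\vartheta\one)$, and
\begin{equation}\label{eq:shift}
v(\cdot+b)=H(t_1^+-t_1^--\vartheta\chi_b).
\end{equation}
Here $\|M_1\|=\sqrt2$, $\|\beta_1\|=2q$ and $\|t_1\|\le q+1$.

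\item Layer $2$ has one unit for each line $Q$ through the origin and each $j\in\{0,\dots,q-1\}$. There are $J=(k-1)/(q-1)$ lines, and $k\le Jq\le2k$. The number of negative factors in \eqref{eq:line} is
\[
n_Q=\frac{q-1}2-\frac{\sqrt k}2\sum_{\xi\in Q\setminus\{0\}}v(\xi+b).
\]
Unit $(Q,j)$ receives the input $\vartheta+(n_Q+1-j)/\sqrt k\in[0,2\vartheta]$, written as an affine function of $t_1$ by means of \eqref{eq:shift}. Its output is $(n_Q+1-j)_+/\sqrt k$. The punctured lines are disjoint, so $\|M_2\|\le\frac12\sqrt{2q(q-1)}\le q$. Also $\|t_2\|\le2q$ and $\|\beta_2\|\le2\vartheta\sqrt{2k}+q(q+1)\le2q^2$.

\item Layer $3$ has one unit, with $\beta_3=1+\vartheta_3$ and $M_3=(\sqrt k\mu_j/J)_{Q,j}$. Then $\|M_3\|\le4\sqrt{kq/J}\le4q$. By \eqref{eq:parity} and \eqref{eq:line}, $M_3t_2=\phi(b)$. Thus $t_3=1+\phi(b)$.
\end{itemize}

\emph{Step 3: ISTA evaluates the decoder.} We use the weak-feedback principle of lifted networks \cite{XS,ZE}, by which the minimizer of a suitable convex energy approximates a forward pass. Let $M$ be the block matrix with $M_1,M_2,M_3$ directly below the diagonal and zeros elsewhere. Define
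\[
W_v=(I-\eta M)\operatorname{diag}(g_0I,\dots,g_3I),\qquad y_b=\alpha(\eta^s\beta_s)_{s=0}^3 .
\]
Then $\|y_b\|\le3\alpha$. Since $\|\eta M\|\le1/2$, the singular values of $W_v$ lie in $[\alpha\eta^3/2,\,2\eta]$.

Let $z^*$ minimize $\frac12\|y_b-W_vz\|^2+\theta\|z\|_1$. Define $\tilde t_s$ by $g_sz_s^*=\alpha\eta^s\tilde t_s$, and put $p_s=\beta_s+M_s\tilde t_{s-1}-\tilde t_s$. Block $s$ of the residual $y_b-W_vz^*$ is $\alpha\eta^sp_s$. With $M_4=0$, the optimality condition reads $p_s-\eta^2M_{s+1}^\top p_{s+1}\in\vartheta_s\partial\|\tilde t_s\|_1$. Equivalently,
\[
\tilde t_s=S_{\vartheta_s}\big(\beta_s+M_s\tilde t_{s-1}-\eta^2M_{s+1}^\top p_{s+1}\big).
\]

Let $\Delta=\max_s\|\tilde t_s-t_s\|$. The entries of $\beta_s+M_st_{s-1}-t_s$ are at most $\vartheta_s$ in absolute value. Hence $\|p_s\|\le2q+(4q+1)\Delta\le5q(1+\Delta)$, and
\[
\|\tilde t_s-t_s\|\le4q\|\tilde t_{s-1}-t_{s-1}\|+20q^{-4}(1+\Delta),
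\]
where the first term is absent for $s=0$. It follows that $\Delta\le1700(1+\Delta)/q$, so $\Delta\le C/q$. We have
\[
z^*=\big(\tilde t_0/q,\ \alpha q^3\tilde t_1,\ \alpha\eta\tilde t_2,\ \tilde t_3\big),
\]
which is within $C/q$ of $(0,0,0,1+\phi(b))$.

The ISTA map fixes $z^*$ and contracts by the factor $1-\alpha^2\eta^6/4$. Since $L\alpha^2\eta^6=q^{21}$ and $q$ is large, the output for $(W_v,y_b)$ satisfies
\begin{equation}\label{eq:output}
\|z^L-(0,0,0,1+\phi(b))\|\le1/10\qquad\text{whenever }\|Hv\|_\infty\le\vartheta .
\end{equation}

\emph{Step 4: many codewords share one decoder.} Let $P=\lfloor\min\{N/4,\ k/(q^3\alpha^2)\}\rfloor$, so that $P\ge c\min\{N,nL\}/q^{61}$. By \eqref{eq:tail}, we can fix codewords $u_1,\dots,u_P$ that satisfy \eqref{eq:frame} and have $|\ip{u_a}{u_{a'}}|\le\vartheta$ for $a\ne a'$. Draw independent codewords $v_1,\dots,v_P$.

Let $T_a$ be the isometry into $\R^k\oplus\R^{2k+Jq+1}\subset\R^n$ that sends the coordinate vector of layer $0$ to $u_a$ and keeps the other layers. The first column of $T_aW_{v_a}$ is
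\[
w_a=q\alpha\,(u_a,\,-\eta Hv_a,\,-\eta Hv_a,\,0,\,0),
\]
and its other columns do not depend on $a$. Let $W_0$ consist of $w_1,\dots,w_P$ and these common columns. It has at most $P+4k+1\le N/2$ columns. The inputs are $y_{a,b}=T_ay_b$ for $a\in[P]$ and $b\in\mathcal I$. They do not depend on $v_1,\dots,v_P$.

With probability at least $1/2$, all of the following hold:
\begin{itemize}
\item the $v_a$ satisfy \eqref{eq:frame}, and $\|Hv_a\|_\infty\le\vartheta$ for all $a$;
\item for all $a'\ne a$, $b\in\mathcal I$ and $l<L$, the $l$-th residual $r$ of the system $(W_{v_a},y_b)$ satisfies
\[
|\ip{v_{a'}}{H(r_1^++r_1^-)}|\le\sqrt2\,\vartheta\|r\|,
\]
where $r_1^\pm$ are its two blocks in layer $1$.
\end{itemize}
Indeed, $r$ is independent of $v_{a'}$, so this follows from \eqref{eq:frame} and at most $N^4$ applications of \eqref{eq:tail}.

On this event,
\[
\|W_0\|^2\le16q^2\alpha^2(P/k+\log N)+4\eta^2\le1 .
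\]
Since $\|r\|\le3\alpha$ by Lemma~\ref{lem:bounded}, we also have
\[
|\ip{w_{a'}}{T_ar}|\le q\alpha\vartheta(1+\sqrt2\eta)\|r\|\le6q\alpha^2\vartheta\le\theta .
\]
So on the input $y_{a,b}$, every $w_{a'}$ with $a'\ne a$ is idle. By \eqref{eq:output} and $\|W_{v_a}\|\le1/4$, conditions (ii) and (iii) of Lemma~\ref{lem:complete} hold for the pattern $\epsilon_{a,b}=\operatorname{sign}v_a(b)$. This pattern is uniformly distributed, so at least half of all patterns occur on the event.

There are at most $P|\mathcal I|L\le N^3$ residuals, and $\theta\ge\alpha q/\sqrt N\ge15\alpha\sqrt{\log(N)/N}$. Lemma~\ref{lem:complete} therefore applies with $\varrho=3\alpha$ to these $P|\mathcal I|$ inputs. Since $|\mathcal I|\ge n/(q^{19}(2d)^d)$, the claim follows.
\end{proof}

\subsection{The Worst-Case Rate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
One of $N$ and $D-N$ is at least $D/2$. If $N\ge D/2$, both parts follow from Proposition~\ref{prop:N} and Lemma~\ref{lem:shatter}. So assume $D-N\ge D/2$.

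If $L\ge n$, then $D-N\le2n\min\{N,L^2\}$, and both parts follow from Proposition~\ref{prop:deep} and Lemma~\ref{lem:shatter}.

If $L<n$, then $D-N\le2n\min\{N,nL\}$. Let $q$ be the smallest power of two that is at least $(C_0\log N)^{1/\gamma}$. The hypothesis of (b) gives $q^{61}\le L$. Also $2d\le2\log N\le q^\gamma$, so $(2d)^d\le n^\gamma$. By Proposition~\ref{prop:code}, at least $cD/(q^{80}n^\gamma)$ signals are shattered with gap $1/10$. Lemma~\ref{lem:shatter} now gives (b).
\end{proof}

\begin{corollary}
Fix $0<a\le1$ and $b>0$. Let $N\to\infty$ with $n=N^{a+o(1)}\le N/2$ and $L=N^{b+o(1)}$. Then, uniformly in $m$,
\[
G=N^{o(1)}\min\Big\{1,\sqrt{N^p/m}\Big\},\qquad p=\max\big\{1,\ a+\min\{1,\ b+\max\{a,b\}\}\big\}.
\]
\end{corollary}

\begin{proof}
We have $D=N^{p+o(1)}$ and $G\le2$. Combine Theorem~\ref{thm:main} with Theorem~\ref{thm:lower}(b) for arbitrarily small fixed $\gamma$.
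\end{proof}

\section{Conclusion and Outlook}

Uniform convergence for unfolded ISTA with a learned orthogonal dictionary is governed by $N+n\min\{N,L(n+L)\}$. The second summand grows linearly with the depth while $L\le n$ and quadratically afterwards, until it saturates at the number of entries of $A\Phi$.

Several questions remain. We have not optimized the logarithms, so \eqref{eq:BRS} is still the better bound when $n$ is close to $N$ or when $L$ is exponentially large. The constants in Theorem~\ref{thm:lower}(b) make it an asymptotic statement, and by Remark~\ref{rem:one} it cannot extend to all depths. The exact rate for a fixed $L\ge2$ and $n\gg\sqrt N$ is open. Finally, our lower bounds choose the stepsize, the threshold and the distribution adversarially, which leaves room for smaller bounds on sparse signals.

\end{document}
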